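# Queue Length Regret Against a Failover Rule over Arbitrarily Varying Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a queue served over two channels whose rates are fixed by an oblivious adversary and observed through bandit feedback. Krishnakumar and Sinha obtained $\tilde O(T^{3/4})$ queue length regret against the best fixed channel, and $\tilde O(\sqrt T)$ is now known. We ask whether such guarantees survive when one known queue-dependent policy joins the benchmark. This policy is the failover rule, which moves to channel 2 when its backlog reaches $H$ and returns to channel 1 when its backlog falls to $L$. Let $1\le L<H\le T/2$ be integers and $w=H-L$. We prove that, even with 0/1 arrivals and rates, the minimax expected regret is $T/\sqrt w$ up to logarithmic factors, provided $L\ge C\ln^3T$ and $w\ge C\ln^{15}T$ for an absolute constant $C$. The regret can therefore be nearly linear. Moreover, for each $\epsilon>0$, some constant $L$ and $H$ force regret $\Omega(T^{1-\epsilon})$. A condition on $w$ is necessary: for $w=1$ we achieve $\tilde O(T^{3/4})$ in the 0/1 model. With real-valued rates, the regret is $\tilde\Theta(T/\sqrt w)$ for every $w$.

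## I. Introduction

Queue length regret measures the extra backlog that a scheduler accumulates while it learns its channels. It was first studied for stochastic systems [1], [2]. Krishnakumar and Sinha [3] considered arbitrary arrivals and $N$ arbitrarily varying channels, and proved an $\tilde O(\sqrt N T^{3/4})$ upper bound and an $\Omega(\sqrt{NT})$ lower bound. Lee and Kim [4] recently closed this gap up to logarithms. The rate thus has little room to improve. The benchmark, however, is still a fixed channel, whereas practical schedulers react to their backlog.

We add one such scheduler, a two-watermark failover rule, to the benchmark. This looks harmless. Running the rule gives zero regret against it, and the reduction of [3] to regret over sub-intervals still applies. If both rates were observed, the regret would be $O(\sqrt T)$. The difficulty is that a scheduler which tries the other channel loses track of the backlog that the rule would have had.

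The closest earlier work is by Feige, Koren and Tennenholtz [5], who identified this loss of state. They proved an $\Omega(T/\log^{3/2}T)$ regret bound against three purpose-built policies with three states and three actions. Their proof conceals the reward level of the best policy with the multi-scale random walk of [6]. A failover rule has no such secret: whenever its backlog is near the watermarks, the data it has served can be read off from the arrivals. Its transitions are also dictated by the queue, so we are not free to design them. We therefore use a different construction.

Our contributions are as follows.

1. For the real-valued rates of [3], we show that the minimax regret is $\tilde\Theta(T/\sqrt w)$, where $w$ is the gap between the watermarks (Theorem 1). The $T^{3/4}$ guarantee thus extends exactly when $w$ is at least about $\sqrt T$.
2. Our main result gives the same rate for ON/OFF channels, when $w$ and the low watermark exceed fixed powers of $\ln T$ (Theorem 2). This holds even though a missed observation hides only one bit and the rule has only $O(T)$ states.
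3. For ON/OFF channels and a single threshold ($w=1$), we give a policy with $\tilde O(T^{3/4})$ regret (Theorem 3). Hysteresis can therefore make a rule polynomially harder to compete with, although it limits how often the rule switches.

## II. Problem Formulation

There are two channels. A policy $\pi$ that selects channel $J_t$ on slot $t$ has queue length
$$Q^\pi(t)=\big(Q^\pi(t-1)+A(t)-S_{J_t}(t)\big)^+,\qquad Q^\pi(0)=0. \tag{1}$$
Fix integers $1\le L<H\le T/2$ and put $w=H-L$. The *failover rule* $F$ starts on channel 1. After each slot it moves to channel 2 if $Q^F\ge H$, moves to channel 1 if $Q^F\le L$, and otherwise keeps its channel.

*Assumption:* All arrivals and rates are fixed in advance. They lie in $[0,1]$ in the *real model* and in $\{0,1\}$ in the *ON/OFF model*.

*Feedback model:* The scheduler knows $T$, $L$ and $H$, and may randomize. It sees $A(t)$ before choosing $J_t$, and sees $S_{J_t}(t)$ afterwards, even when its queue is empty.

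### Performance metric: Queue Length Regret

Let $Q^1$ and $Q^2$ be the queues of the two fixed channels, and define
$$R^\pi(T)=\max_{0\le t\le T}\ \max_{b\in\{1,2,F\}}\big(Q^\pi(t)-Q^b(t)\big).$$
Without $F$, this is the metric of [3]. We write $V_{\rm real}$ and $V_{\rm bin}$ for $\inf_\pi\sup\mathbb E R^\pi(T)$, the supremum being over instances of the respective model. Since $R^\pi(T)\le T$, our lower bounds also limit guarantees that hold with probability $1-1/T$. Implied constants are absolute unless stated otherwise.

Let $\Delta_b(t)$ be the rate of the channel used by $b$ on slot $t$, minus $S_{J_t}(t)$. We call it the *loss* against $b$. By (1), the difference $D=Q^\pi-Q^b$ satisfies $D(t)^+\le(D(t-1)^++\Delta_b(t))^+$. Iterating gives the reduction of [3]:
$$D(t)\le D(s)^++\max_{s\le u\le t}\sum_{\tau=u+1}^t\Delta_b(\tau). \tag{2}$$
This holds for a benchmark queue with any service sequence. Conversely, if the truncation in (1) never acts on $Q^F$, then
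$$R^\pi(T)\ge\sum_{t=1}^T\Delta_F(t). \tag{3}$$

*Remark (Full information):* A scheduler that sees both rates can simulate $F$ and treat it as a third expert. Online gradient descent has $O(\sqrt T)$ regret on every sub-interval [3, Theorem 1]. Together with (2) and Doob's inequality for the sampling noise, this gives $\mathbb ER^\pi(T)=O(\sqrt T)$.

| Reference | Benchmark | Assumptions | Regret |
|---|---|---|---|
| [3] | fixed channels | real rates | $\tilde O(T^{3/4})$ |
| [4] | fixed channels | real rates | $\tilde O(\sqrt T)$ |
| Theorem 1 | fixed channels and $F$ | real rates | $\tilde\Theta(T/\sqrt w)$ |
| Theorem 2 | fixed channels and $F$ | ON/OFF, $L\ge C\ln^3T$, $w\ge C\ln^{15}T$ | $\tilde\Theta(T/\sqrt w)$ |
| Theorem 3 | fixed channels and $F$ | ON/OFF, $w=1$ | $\tilde O(T^{3/4})$ |

*Table I: Queue length regret for two adversarial channels.*

## III. The Regret for Real-Valued Rates

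We begin with two standard facts, proved in the Appendix. The first concerns Neu's Exp3-SIX algorithm [7].

**Lemma 1.** Run Exp3-SIX with parameter $\eta\in(0,1]$ for at most $T$ slots. With probability at least $1-T^{-2}$, every interval $I$ and channel $i$ satisfy $\sum_{t\in I}\Delta_i(t)=O(\eta^{-1}\ln T+\eta|I|)$.

A *test* of length $s$ with good channel $\beta$ consists of $s$ slots with $A(t)=1$. On each slot we draw a fresh $\xi_t\sim\mathrm{Unif}[0,1]$. Channel $\beta$ has rate $\mathbf 1\{\xi_t\le\frac12+\frac1{4\sqrt s}\}$, and the other channel has rate $\mathbf 1\{\xi_t\le\frac12\}$. The loss against $\beta$ is never negative.

**Lemma 2.** If $\beta$ is uniform and independent of the scheduler's past, the expected loss against $\beta$ in the test is at least $\sqrt s/16$. In particular, $V_{\rm real}\ge V_{\rm bin}\ge\sqrt T/16$.

Our hard instances are random and are generated without reference to the scheduler's actions. The adversary *announces* some of its random values. The *transcript* consists of the scheduler's random seed, its observations, the announcements, and any further values that we disclose in the analysis. Extra information can only help the scheduler. Slots determined by earlier announcements reveal nothing new.

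A slot is *neutral* if $S_1=S_2$. Neutral slots cause no loss, and they can raise or lower $Q^F$ by up to one unit each. Unused slots at the end of the horizon have $A=S_1=S_2=0$.

A *probe* of length $\ell$ consists of $\ell$ slots with $A(t)=1$ and with $S_2(t)$ i.i.d. uniform, on $[0,1]$ or on $\{0,1\}$ according to the model. It is *normal* if $S_1\equiv0$ and an *alarm* if $S_1\equiv1$. Let $Z=\sum(1-S_2(t))$, summed over the probe. Chebyshev's inequality gives $\mathbb P(Z<\ell/4)\le4/\ell$.

- The probe is *checked* if the scheduler uses channel 1 in it. If $t^\star$ is the first such slot, we disclose all $S_2(t)$ with $t\ne t^\star$ when the probe ends. The value $S_2(t^\star)$ is still uniform given the transcript.
- The probe is *skipped* if it is not checked and $Z\ge\ell/4$.

The two kinds of probe look the same until they are checked. Hence, starting from the same transcript, they are skipped with the same probability.

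Both of our constructions have the same *opening*: $H$ neutral slots raise all queues to $H$, and a normal probe of length $\ell_0=\lfloor T/8\rfloor$ follows. The next lemma is a version of the forced exploration argument in [8].

**Lemma 3.** A policy either has expected regret at least $\ell_0/16$ on some instance, or checks the opening probe with probability at least $3/4-4/\ell_0$.

*Proof:* If the second alternative fails, the probe is skipped with probability greater than $1/4$. Replace it by an alarm. The alarm is skipped with the same probability, and in that event it ends with $Q^\pi-Q^1=Z\ge\ell_0/4$. ∎

**Theorem 1.** For all $1\le L<H\le T/2$,
$$\Omega\big(T/\sqrt w\big)\le V_{\rm real}\le O\big(T\sqrt{\ln T/w}\big).$$

*Proof:* For the upper bound we may assume $w\ge\ln T$. Each completed stay of $F$ on channel 2 lasts at least $w$ slots, so $F$ switches $O(T/w)$ times. Apply Lemma 1 with $\eta=\sqrt{\ln T/w}$ between consecutive switches, and use (2).

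For the lower bound, Lemma 2 lets us assume that $T/w$ exceeds a large constant. Lemma 3 then lets us assume that the opening is checked with probability at least $1/2$. After the opening, $Q^F=H+Z$. Write $4Z=Y+X$ with $Y$ an integer and $X\in[0,1)$, and announce $Y$.

If the probe was checked, then just before this announcement $Z$ is uniform on a known unit interval. With probability at least $3/4$, that interval contains $[Y/4,(Y+1)/4)$. On this event, which the transcript determines, the binary digits of $X$ are independent and fair.

We extract these digits by bisection. Before round $j$, the announcements place $Q^F$ in an interval of length at most $1/4$, and the $j$th digit tells which half contains it. Using neutral slots, move the midpoint of this interval to $L-1/2$, then to $H$, then to $L+w/2$. The rule is now on channel 2 exactly when the digit is 1.

Run a test of length $\lceil w/4\rceil$ whose good channel is the rule's channel. Before each of its slots we have $L<Q^F<L+w/2+1/8+w/4<H$, so the rule does not switch. Then announce the digit and the rise in $Q^F$.

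The opening, and draining what it added, take at most $3T/4$ slots. Each round takes $O(w)$ further slots, so $\Omega(T/w)$ rounds fit. No loss against $F$ is negative. With probability at least $3/8$ the digits are fair, and then each round costs at least $\sqrt w/32$ in expectation by Lemma 2. Inequality (3) completes the proof. ∎

## IV. A Lower Bound for ON/OFF Channels

The previous proof hides $\Omega(T/w)$ bits in a single real number. In the ON/OFF model, the entire state of the rule takes only $O(\log T)$ bits, and a scheduler that learns it can follow the rule from then on. We show that the regret is nevertheless almost as large.

**Theorem 2.** There are absolute constants $c,C>0$ such that the following holds. If $M\ge4$ is a power of two, $L\ge CM^3$ and $w\ge CM^{15}$, then
$$V_{\rm bin}\ge\frac{c\,T^{1-1/(M-2)}}{M^6\sqrt w}.$$

*Corollary:* Take $M=\Theta(\ln T)$ and combine with Theorem 1. For an absolute constant $C'$, whenever $L\ge C'\ln^3T$ and $w\ge C'\ln^{15}T$,
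$$\Omega\Big(\frac{T}{\sqrt w\,\ln^6T}\Big)\le V_{\rm bin}\le O\Big(\frac{T\sqrt{\ln T}}{\sqrt w}\Big).$$
Taking $M$ constant shows that for every $\epsilon>0$ there are watermarks, independent of $T$, for which $V_{\rm bin}=\Omega_\epsilon(T^{1-\epsilon})$.

The idea is to maintain $M$ candidates for the state of the rule, of which the scheduler can follow only one. A candidate of rank $k$ gives correct advice on the $k$ shortest time scales and is uninformed on the longer ones. Trusting a candidate through a long probe is therefore risky. Checking it instead erases what the scheduler knew, which exposes it to the same dilemma on the next shorter scale.

We use the parameters
$$d=\log_2M,\quad m=M-2,\quad W=16md,\quad K=2MW,\quad B=\lceil T^{1/m}\rceil,\quad\delta=\frac1{BW}.$$
Note that $W\ge64$ and $2M^2\le K=O(M^2d)$. For large $C$, we also have $L\ge2K$, $w\ge8K$ and $\ell_0\ge4W$.

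### A. Computing with the rule's queue

Write $Q^F=r+x$, where the *reference* $r$ is determined by the announcements and the *offset* $x$ is an integer in $(-K,K]$. Neutral slots change only $r$.

To *split at* $a\in[K]$, move $r$ to $L-K$, then to $H-a$, then to $L+\lfloor w/2\rfloor$. The rule is then on channel 2 exactly when $x\ge a$. Every offset in $(-K,K]$ now corresponds to a backlog strictly between the watermarks. Since $L\ge2K$, no truncation occurs. A split takes $O(w)$ slots, apart from the time needed to drain a preceding probe.

**Lemma 4.** For every map $\psi:[K]\to[K]$, there is a sequence of $O(Kw)$ slots, independent of $x$, that turns each offset $x\in[K]$ into $\psi(x)$. At most $2K^2$ of these slots are non-neutral.

*Proof:* For $a=K,K-1,\dots,1$, split at $a$ and then run $a+K-\psi(a)$ slots with $(A,S_1,S_2)=(0,0,1)$. An initial offset $x$ is untouched while $a>x$. At $a=x$ it drops to $\psi(x)-K\in(-K,0]$, and it is never touched again. Finally, redefine $r$ as $r-K$. ∎

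We can thus store a *state* in the offset and apply any announced map to it. We can also *dispatch* the states to prescribed channels *with room $h$*, provided there are at most $K/h$ states. To do so, map each state to the bottom of its own run of $h$ offsets, with the states for channel 1 placed lowest, and split between the two groups. If the offset then rises by less than $h$, it determines both the state and the size of the rise.

Call the elements of $\{0,1\}^d$ *labels*. Seeing one of two rates is a one-out-of-two oblivious transfer. The next lemma builds a one-out-of-$M$ transfer from it. Reductions of this type are due to Brassard, Crépeau and Robert [9].

**Lemma 5.** Suppose the state is a label $g$. Let a message $s_p\in\{0,1\}^b$, with $b\le d$, be given for each label $p$. There is a *transfer* procedure, generated without using $g$, that changes the state to $(g,s_g)$. It uses $O(M^2b^2)$ maps, splits and additional slots. The scheduler learns only fresh random bits, independent of the messages and of the past, and one message $s_P$. The label $P$ is determined by these bits and the earlier transcript.

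*Proof:* For every pair of labels $p<p'$ and all $i,i'\in[b]$, do the following. Dispatch the states with label $p'$ to channel 2 and all others to channel 1, with room 2. Run one slot with $A=1$ and independent fair bits $S_1,S_2$. Call $S_1$ a *share* of $(p,i)$ and $S_2$ a share of $(p',i')$.

Define the key $\kappa_p\in\{0,1\}^b$ by letting its $i$th bit be the XOR of all shares of $(p,i)$. The rise in the offset reveals each share belonging to $g$. A map after each slot can therefore accumulate $\kappa_g$ alongside $g$, using at most $M^2$ states. Finally, announce $s_p\oplus\kappa_p$ for every $p$, and decrypt with one more map.

Whatever the scheduler does, the bits it sees are independent and fair. Given those bits, so are the bits it misses. Call $(p,i)$ *complete* if the scheduler saw all its shares. Any $(p,i)$ and $(p',i')$ with $p\ne p'$ have shares in a common slot, so all complete pairs have the same label $P$. If none is complete, let $P$ be the zero label.

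Disclose $\kappa_P$. Every bit of every other key contains an unseen share that belongs to no other key bit. Hence the announcements for $p\ne P$ are uniform and independent of the messages. ∎

### B. The hard instance

Between operations, the state is a label $g$. The adversary keeps a secret bijection $\rho$ from the labels to the *ranks* $\{0,\dots,M-1\}$, with $\rho(g)=M-1$. To *relabel* by a permutation $\phi$ means to replace $g$ by $\phi(g)$ and $\rho$ by $\rho\circ\phi^{-1}$. We use three subroutines.

- **Shuffle.** Draw a uniform permutation $\phi$ of the labels, transfer the messages $s_p=\phi(p)$, and relabel by $\phi$.
- **Advise $\beta$ at level $k\le m$.** Transfer the one-bit messages $s_p=\beta$ if $\rho(p)>k$, and $s_p=2$ otherwise. Dispatch each state $(p,s)$ to channel $s$, with room $W$. Since $\rho(g)>m$, the rule ends up on channel $\beta$.
- **Blur.** After a normal probe, draw $U$ uniformly from $\{0,\dots,W-1\}$. Announce $Z-U$ and add it to $r$. The offset has then risen by $U$, so the next map can use $U$.

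The instance starts with the opening, at offset 1, followed by a blur. Fix distinct labels $p_0,p_1$ and map the offset to $g=p_{U\bmod2}$. Give $g$ rank $M-1$ and give the other of these two labels rank $M-2$. Assign the remaining ranks in a fixed way.

Next, take a tree of height $m$ with $n$ leaves, where $M\le n\le T$ is chosen below. It has $\lceil n/B^j\rceil$ nodes at height $j$ and at most $B$ children per node, so it has at most $3n$ nodes. Let $n_u$ be the number of leaves in the subtree of $u$. Traverse the tree depth first. On first entering a node $u$ whose parent has height $k$, do the following.

1. Shuffle.
2. For $i=1,\dots,d$, run a probe of *level* $k$ and length $\ell_u=n_u\lceil\sqrt w\rceil BW$:
   - With probability $\delta$, advise $\beta=1$ at level $k$ and run an alarm. Otherwise, advise $\beta=2$ at level $k$ and run a normal probe.
   - Announce $\beta$.
   - If the probe was normal, blur. If $U$ is odd, relabel by flipping the $i$th bit of every label.
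3. If $u$ is a leaf, advise a uniform $\beta$ at level 0 and run a test of length $\lceil w/4\rceil$ with good channel $\beta$. Announce $\beta$ and the rise in $Q^F$, and add the rise to $r$.

The relabeling in step 2 is a fixed map of the offset, so it does not reveal $U$. The backlog $Q^F$ is constant in an alarm and nondecreasing in a normal probe. It lies in $(L,H)$ before each slot of a test. So the rule stays on its channel, and **no loss against $F$ in a probe or a test is negative**.

Each node uses $O(M^2d^2)$ maps. By Lemma 4, these take $O(M^4d^3w)$ slots, of which $O(M^6d^4)$ are non-neutral. The probes in the tree have total length $mdn\lceil\sqrt w\rceil BW$, and draining them takes no longer than that. The instance therefore lasts at most $3T/4+C_1nBM^4d^3w$ slots, for an absolute constant $C_1\ge1$. We set
$$n=\Big\lfloor\frac{T}{4C_1BM^4d^3w}\Big\rfloor. \tag{4}$$
If this is less than $M$, then $T/w=O(BM^5d^3)$, and Theorem 2 already follows from Lemma 2 for small $c$. We therefore assume $n\ge M$.

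### C. What the scheduler knows

Consider a checked normal probe and put $z=1-S_2(t^\star)$. The announcement $Z-U$ tells the scheduler exactly $U-z$. Call the probe *erasing* if $0\le U-z\le W-2$. In that case both values of $z$ remain equally likely, so the parity of $U$ is uniform given the transcript. A checked normal probe fails to be erasing with probability $1/W$.

Call the root *clean* if the opening probe is erasing. Call any other node *clean* if all $d$ of its probes are erasing. Say that $\rho$ is *$k$-hidden* if its law given the transcript is invariant under all permutations of the ranks $k,\dots,M-1$.

**Lemma 6.**

(a) Suppose $\rho$ is $k$-hidden before an advice step. Given the earlier transcript, $\beta$, and the fresh bits of the transfer, the event $\rho(P)\le k$ has probability at least $1/M$.

(b) Being $k$-hidden is preserved by shuffles, by normal probes, and by all probes and tests of level less than $k$. Here a probe or test includes its advice and any relabeling.

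(c) After the probes of a clean node, $\rho$ is $m$-hidden if the node is the root, and uniformly distributed otherwise.

*Proof:* (a) The conditioning fixes $P$ and reveals nothing more about $\rho$. The values $k,\dots,M-1$ are equally likely for $\rho(P)$. Hence $\rho(P)>k$ has probability at most $(M-1-k)/(M-k)\le1-1/M$.

(b) Fix the fresh randomness of the operation. Shuffles and normal probes generate their slots and announcements without consulting $\rho$, since in a normal probe all messages equal 2. An operation of level $j<k$ consults only the set $\{p:\rho(p)>j\}$. Let $\sigma$ permute the ranks $k,\dots,M-1$. Replacing $\rho$ by $\sigma\circ\rho$ leaves the new transcript unchanged and replaces the new ranking $\rho'$ by $\sigma\circ\rho'$. The invariance follows.

(c) At the root, the ranks $m$ and $m+1$ are assigned according to a uniform parity.

At any other node, condition on the transcript and on the ranking before the shuffle. By Lemma 5, $\phi$ is uniform subject to a single constraint $\phi(P)=P'$. The transcript of a normal probe depends only on the earlier transcript and on fresh randomness. So the $d$ parities form a uniform vector $\mu\in\{0,1\}^d$ that is independent of $\phi$.

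The total relabeling is $p\mapsto\phi(p)\oplus\mu$. Each permutation $\chi$ arises from exactly one admissible pair $(\phi,\mu)$, the one with $\mu=\chi(P)\oplus P'$. The total relabeling is therefore uniform, and so is the new ranking. ∎

### D. Proof of Theorem 2

By Lemma 3, we may assume that the opening is checked with probability at least $3/4-4/\ell_0$. Otherwise the regret is linear.

*Loss in a probe.* Let $j$ be a probe of a node $u$ whose parent $v$ has height $k$. Call $j$ *exposed* if $v$ is clean and no earlier probe of a child of $v$ was an alarm. The transcript before the advice for $j$ determines whether it is exposed. If it is, then $\rho$ is $k$-hidden at that moment, by Lemma 6(b) and (c). Let $E_j$ be the event that $j$ is exposed, normal and skipped.

Condition on a transcript for which $j$ is exposed, and on the fresh bits of its transfer. Let $q$ be the probability that $j$ is skipped, given that it is normal. By Lemma 6(a), with probability at least $\delta/M$ the probe is an alarm and $\rho(P)\le k$. The scheduler then receives the message 2, exactly as in a normal probe. It therefore skips with probability $q$, and in that event loses at least $\ell_u/4$. Averaging over the conditioning gives
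$$\mathbb E[\text{loss in probe }j]\ge\frac{\delta\ell_u}{4M}\,\mathbb P(E_j)\ge\frac{n_u\sqrt w}{4M}\,\mathbb P(E_j). \tag{5}$$

*Loss in a test.* At a clean leaf $y$, Lemma 6 gives $\rho(P)=0$ with probability at least $1/M$. On that event the advice is independent of $\beta$, so Lemma 2 yields
$$\mathbb E[\text{loss in the test at }y]\ge\frac{\sqrt w}{32M}\,\mathbb P(y\text{ is clean}). \tag{6}$$

*Every path from the root contributes.* Fix a leaf $y$ and consider three events.

- The root is not clean. This has probability at most $1/4+4/\ell_0+1/W\le9/32$.
- Some child of a proper ancestor of $y$ has an alarm. This has probability at most $mBd\delta=1/16$.
- One of the $md$ probes of the non-root nodes on the path to $y$ has $Z<\ell_u/4$, or is normal and checked but not erasing. Since $\ell_u\ge4W$, this has probability at most $2md/W=1/8$.

With probability greater than $1/2$, none of these occurs. If $y$ is then not clean, consider the first node on its path that is not clean. All probes of that node are exposed and normal, and at least one is unchecked. That probe is skipped. Hence
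$$\mathbb P(y\text{ is clean})+\sum_{j\text{ on the path to }y}\mathbb P(E_j)\ge\frac12. \tag{7}$$

Sum (7) over the leaves. A probe of node $u$ is counted $n_u$ times. So by (5) and (6), the expected loss in the probes and tests is at least $n\sqrt w/(64M)$.

There are $O(nM^6d^4)$ other non-neutral slots, and each has loss at least $-1$. Since $\sqrt w\ge\sqrt C\,M^{15/2}$ and $d^4=O(\sqrt M)$, these cancel at most half of the above loss when $C$ is large. The backlog $Q^F$ is never truncated, so (3) and (4) give
$$\mathbb ER^\pi(T)\ge\frac{n\sqrt w}{128M}=\Omega\Big(\frac{T}{BM^5d^3\sqrt w}\Big).$$
Some fixed realization of the instance attains this average. The theorem follows from $B\le2T^{1/m}$ and $d^3=O(M)$. ∎

## V. A Scheduling Algorithm for a Single Threshold

Let $w=1$ in the ON/OFF model. At backlog $q$, the rule uses channel $f(q)=1$ if $q\le L$ and $f(q)=2$ otherwise. The map
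$$\Phi_t(q)=q+A(t)-S_{f(q)}(t)$$
is nondecreasing on the integers, because $\Phi_t(L)\le L+A(t)\le\Phi_t(L+1)$. This lets the scheduler work with a lower bound on $Q^F$ in place of its exact value.

Set $\gamma=T^{-1/4}$, $h=\lceil10\sqrt T\ln T\rceil$ and $\Lambda=\lceil T^{3/4}\sqrt{\ln T}\rceil$. Let $C_2\sqrt{h\ln T}$ be the bound of Lemma 1 for $\eta=\sqrt{\ln T/h}$ and $|I|\le h$. Put $a=\lceil C_2\sqrt{h\ln T}+\gamma h\rceil$.

**Algorithm 1.**

1. Draw $\lambda_0$ uniformly from $[\Lambda]$ and set $\lambda=\lambda_0$. At all times, write $x=Q^\pi-\lambda$.
2. On each slot, independently with probability $\gamma$, *explore*: use a uniformly random channel and add 1 to $\lambda$. Let $\hat S_i(t)=2S_i(t)/\gamma$ if slot $t$ explores channel $i$, and $\hat S_i(t)=0$ otherwise. Let $\hat Q^i$ follow (1) with service $\hat S_i$, and put $G=\min_i\hat Q^i-\lambda_0$.
3. Divide time into blocks of $h$ slots. On the slots that do not explore, act as follows.
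   - *Learning block* (if $|x-L|>2h$ at its start): run a fresh copy of Exp3-SIX with parameter $\eta$. At the end, add $a$ to $\lambda$.
   - *Following block* (otherwise): use channel $f(x)$ for the current $x$. The block is *critical* if $|G-L|\le6h$ at its start. At the end of a critical block, add $5h$ to $\lambda$.

**Theorem 3.** In the ON/OFF model with $w=1$, Algorithm 1 has $\mathbb ER^\pi(T)=O(T^{3/4}\sqrt{\ln T})$.

*Proof:* For each $i$, the errors $e_t=\hat S_i(t)-S_i(t)$ are independent and centered, with $|e_t|\le2/\gamma$ and $\mathbb Ee_t^2\le2/\gamma$. For $\theta=\gamma^2/2$, this gives $\mathbb E\exp(\pm\theta e_t)\le\exp(\theta\gamma)$. Since $\exp(-\theta h)\le T^{-5}$, with probability $1-O(1/T)$ we have
$$\Big|\sum_{t\in I}\big(\hat S_i(t)-S_i(t)\big)\Big|\le\gamma|I|+h\quad\text{for all intervals }I\text{ and channels }i, \tag{8}$$
and the bound of Lemma 1 holds in every learning block. The complementary event contributes $O(1)$ to the expected regret. On the good event, we prove two claims at the block boundaries by induction.

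*Claim 1: $x\le Q^F$.* In a following block, a slot that does not explore sends $x$ to
$$\max(\Phi_t(x),-\lambda)\le\max(\Phi_t(Q^F),0),$$
and the right side is the new $Q^F$. An exploring slot preserves the claim by (2).

In a learning block during which $F$ uses a single channel, the increase in $\lambda$ covers the loss in (2). If $F$ uses both channels, then $Q^F$ is within $h$ of $L$ throughout the block. So $x\le L+h$ at the start, which forces $x<L-2h$. At the end, $x<L-h\le Q^F$.

*Claim 2: $x\le G+h$, and moreover $x\le G$ at time 0 and after every following block.* Consider a run of learning blocks that starts with $x\le G$. Apply (2) from its start, with benchmark $\hat Q^i$. By (8) and Lemma 1, the loss term is at most $h$ plus the increase in $\lambda$. Since $\lambda\ge\lambda_0$, this gives $x\le G+h$ after each block of the run.

In a following block, $x$ rises by at most $h$, and $G$ falls by at most $3h$ by (8). If the block is critical, adding $5h$ to $\lambda$ restores $x\le G$. If it is not critical, then at its start $G\ge x-h\ge L-3h$, and hence $G>L+6h$. At its end, $G>L+3h\ge x$.

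By (2) and (8), $\hat Q^i\le Q^i+\gamma T+h$. Within a block, the regret grows by at most $h$. The two claims therefore give
$$R^\pi(T)\le\lambda(T)+\gamma T+3h.$$
Finally, the queues $\hat Q^i$ are independent of $\lambda_0$, so each block is critical with probability at most $13h/\Lambda$. Thus
$$\mathbb E\lambda(T)\le\Lambda+\gamma T+\lceil T/h\rceil\big(a+65h^2/\Lambda\big)=O\big(T^{3/4}\sqrt{\ln T}\big).\qquad∎$$

## VI. Conclusion

Adding one known failover rule to the benchmark changes the minimax queue length regret for two channels from $\tilde\Theta(\sqrt T)$ to $\tilde\Theta(T/\sqrt w)$. This holds for every gap $w$ with real-valued rates, and for ON/OFF channels once $L$ and $w$ exceed fixed powers of $\ln T$. We have not optimized those powers. For ON/OFF channels with constant watermarks, the exact exponent remains open. It lies between $1/2$ and $3/4$ when $w=1$, and it tends to 1 as both $L$ and $w$ grow.

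## VII. Appendix

*Proof of Lemma 1:* We follow [7]. Put $y_{t,i}=1-S_i(t)$. The algorithm starts from the uniform distribution, draws $J_t\sim p_t$, and sets
$$\hat y_{t,i}=\frac{y_{t,i}\mathbf 1\{J_t=i\}}{p_{t,i}+\eta},\qquad p_{t+1,i}=\Big(1-\frac1T\Big)\frac{p_{t,i}e^{-\eta\hat y_{t,i}}}{\sum_jp_{t,j}e^{-\eta\hat y_{t,j}}}+\frac1{2T}.$$
We have $\sum_jp_{t,j}\hat y_{t,j}=y_{t,J_t}-\eta\sum_j\hat y_{t,j}$ and $p_{t,j}\hat y_{t,j}\le1$. Using $e^{-z}\le1-z+z^2/2$ for $z\ge0$, we obtain
$$\ln\frac{p_{t+1,i}}{p_{t,i}}\ge-\frac2T-\eta\hat y_{t,i}+\eta y_{t,J_t}-\frac32\eta^2\sum_j\hat y_{t,j}.$$
Summing over $I$ and using $p_{t,i}\ge1/(2T)$ gives
$$\sum_{t\in I}y_{t,J_t}\le\sum_{t\in I}\hat y_{t,i}+\frac{\ln(2T)+2}{\eta}+\frac32\eta\sum_{t\in I}\sum_j\hat y_{t,j}. \tag{9}$$
With $z=\eta y_{t,j}/p_{t,j}$, we have $\eta\hat y_{t,j}\le\mathbf 1\{J_t=j\}\,z/(1+z)$ and $z/(1+z)\le\ln(1+z)$. So the conditional mean of $e^{\eta\hat y_{t,j}}$ is at most $1+\eta y_{t,j}\le e^{\eta y_{t,j}}$. By Markov's inequality and a union bound, with probability at least $1-T^{-2}$,
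$$\sum_{t\in I}\hat y_{t,j}\le\sum_{t\in I}y_{t,j}+\eta^{-1}\ln(2T^4)\quad\text{for all }I\text{ and }j.$$
Substituting this into (9) proves the lemma. ∎

*Proof of Lemma 2:* This is the usual two-point argument, as in [10]. Let $\epsilon=1/(4\sqrt s)$. The divergence between $\mathrm{Ber}(1/2)$ and $\mathrm{Ber}(1/2+\epsilon)$ is at most $8\epsilon^2$ in either direction. By the chain rule and Pinsker's inequality, the laws of the observations under $\beta=1$ and $\beta=2$ are within $1/2$ in total variation. Hence $\mathbb P(J_t\ne\beta)\ge1/4$ on every slot, and the expected loss is at least $\epsilon s/4=\sqrt s/16$.

For the last statement, take $s=T$. Since $A\equiv1$, no queue is truncated, and the total loss equals $Q^\pi(T)-Q^\beta(T)$. ∎
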